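# The Exact Communication Cost of Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distributed learning algorithms now tolerate Byzantine workers while compressing their messages. Their guarantees, including that of RoSDHB (Gupta et al., 2025), require total communication proportional to the model dimension $d$, and the best possible trade-off has remained unknown. We determine it, with its leading constant, for high-dimensional nonconvex problems. Suppose that $f$ of the $n$ workers are Byzantine, that the honest gradients are $(G,B)$-dissimilar, and that the average honest loss is smooth, with initial gap $\Delta$ and Hessian trace at most $\Lambda$ in absolute value. The cost of reaching expected squared gradient norm $\epsilon$ is governed by

$$I_\star=\frac{\Lambda\Delta}{(1-\kappa_\star B^2)\,\epsilon-\kappa_\star G^2},\qquad \kappa_\star=\frac{f}{n-2f}.$$

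In the limit of long training and large effective rank, $(2+o(1))I_\star$ values per worker are necessary and sufficient for protocols with a global mask. For unrestricted protocols in large heterogeneous systems, $(1+o(1))I_\star$ nats per worker, counting both directions, are necessary and sufficient. The upper bounds come from one algorithm, RoGMD, whose convergence rate does not depend on $d$.

## 1 Introduction

In distributed learning, a server trains a model on data held by many workers. It repeatedly collects information about their gradients and returns an update. The server cannot inspect the workers, and every exchange uses bandwidth.

The first difficulty is modeled by *Byzantine* workers, which may send arbitrary messages (Blanchard et al., 2017). Robust aggregation limits their influence, but heterogeneous data leave an error floor that no algorithm can remove (Karimireddy et al., 2022; Allouah et al., 2023b). The second difficulty is usually addressed by quantizing or sparsifying the gradients (Alistarh et al., 2017; Stich et al., 2018).

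Byz-DASHA-PAGE (Rammal et al., 2024) handles both difficulties through variance reduction. Gupta et al. (2025) showed that a simpler method, RoSDHB, suffices. It uses a *global mask*, so that all workers send the same $k$ coordinates, and it only needs the average honest loss to be smooth. With an $(f,\kappa)$-robust aggregation rule and $\kappa B^2\le 1/7$, its error after $T$ rounds is

$$\mathcal O\left(\frac{d/k}{T(1-\kappa B^2)}+\frac{\kappa G^2}{1-\kappa B^2}\right).$$

This bound leaves two questions open. First, compressing by a factor $d/k$ multiplies the number of rounds by $d/k$, so the bound shows no saving in total communication. How much can be saved? Second, Gupta et al. conclude from the first term that compression and robustness amplify each other. Is this a property of the problem, or only of the analysis?

We answer both questions. In the regime of Theorem 3, the smallest error attainable with $N$ globally masked values per worker is asymptotically

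$$\frac{2\Lambda\Delta}{N(1-\kappa_\star B^2)}+\frac{\kappa_\star G^2}{1-\kappa_\star B^2}.\tag{1}$$

The dimension is replaced by the trace of the Hessian, so a whole training run can cost less than one gradient. The amplification is real, and its factor is exactly $1/(1-\kappa_\star B^2)$.

The main obstacle in the upper bound is that the trace only controls curvature in an *average* direction. Byzantine workers see the mask before they reply, so they can steer the update toward an atypical direction. We restrict their choice by quantizing the server's broadcast. We then prove a dimension-free concentration inequality showing that all the remaining choices have nearly average curvature.

**Our contributions are the following.**

1. We prove a dimension-free convergence rate for Byzantine-robust learning with compression in both directions, for every $\kappa B^2<1$ (Theorem 1).
2. We prove lower bounds that allow unlimited computation (Theorem 2).
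3. We show that the bounds match, including their constants, for three measures of communication (Theorem 3).

Section 2 gives the setting and reviews earlier work. Section 3 presents the algorithm, Section 4 the exact trade-off, and Section 5 the limitations. The results are theoretical, and all proofs are in the appendices.

## 2 Problem Setting & Background

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. One bit is $\ln 2$ nats.

**Distributed learning.** A server is connected to $n$ workers. Worker $i$ holds a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$ and computes exact gradients. All parties start from $\theta^0=0$.

**Byzantine-robustness.** A fixed, unknown set of $f<n/2$ workers is Byzantine. They know all losses and see all messages, including the honest messages of the current round. The other workers form the set $\mathcal H$, and $\mathcal L_{\mathcal H}=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\mathcal L_i$.

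**Assumption 1 (Smoothness and gap).** $\nabla\mathcal L_{\mathcal H}$ is $L$-Lipschitz, and $\mathcal L_{\mathcal H}(\theta^0)-\inf\mathcal L_{\mathcal H}\le\Delta$.

**Assumption 2 ($(G,B)$-gradient dissimilarity).** For all $\theta$,
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .$$

**Assumption 3 (Hessian trace).** $|\operatorname{tr}\nabla^2\mathcal L_{\mathcal H}(\theta)|\le\Lambda$ for almost every $\theta$.

The first two assumptions are those of Gupta et al. (2025). The third follows from the first with $\Lambda=dL$, so it only introduces a parameter. We call $\Lambda/L$ the *effective rank*. It can be independent of $d$ (Appendix A).

**Definition 2.1.** A protocol is *$(f,\epsilon)$-resilient* if its output satisfies $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$ for all losses obeying Assumptions 1–3 and all Byzantine strategies.

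**Definition 2.2** (Allouah et al., 2023a). A rule $F$ is *$(f,\kappa)$-robust* if, for all vectors $y_1,\dots,y_n$ and every set $S$ of $n-f$ indices with mean $\bar y_S$,
$$\|F(y_1,\dots,y_n)-\bar y_S\|^2\le\frac{\kappa}{|S|}\sum_{i\in S}\|y_i-\bar y_S\|^2 .$$

They show that $\kappa\ge\kappa_\star=f/(n-2f)$. This value is attained (Lemma D.1).

**Communication compression.** Protocols may use private coins and free public coins, all independent of the losses. Costs are worst-case, and silence carries no information. We consider three costs.

- **Mask cost $N$.** A *global-mask protocol* makes $N$ queries $(\theta_j,v_j)\in\mathbb R^d\times\mathbb R^d$, and every honest worker answers $\langle v_j,\nabla\mathcal L_i(\theta_j)\rangle$. The queries and the output may depend arbitrarily on earlier answers. This covers adaptive masks, and RoSDHB with $N=kT$.
- **Description cost $I$.** The protocol is arbitrary, and its output is determined by the public coins and one message from a set of size at most $e^I$. This is what a client without data must receive to obtain the model.
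- **Traffic $W$.** The protocol is arbitrary, and every honest worker must output the model. No honest worker's link carries more than $W$ nats, counting both directions.

**Integrating robustness and compression.** Server-chosen masks appear in Data and Diggavi (2020). CyBeR-0 (Egger et al., 2025) aggregates shared random projections robustly and broadcasts the resulting coefficients. Our algorithm is essentially this update with a quantized broadcast. More recent methods use double momentum (Li et al., 2026) or random projections with a trusted reference gradient (Shestakov et al., 2026). Their rates also degrade with the compression ratio.

Without Byzantine workers, it is known that the Hessian trace can replace the dimension. CORE (Yue et al., 2023) obtains savings from shared Gaussian projections, assuming a matrix that dominates the Hessian or a Lipschitz Hessian. Pointwise trace conditions are treated in zeroth-order optimization by Peng et al. (2026) and in arXiv:2612.06907. These analyses have no adversary who picks the step after seeing the random directions. To our knowledge, the exact constants below are new even for $f=0$.

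## 3 Our Algorithm: Robust Gaussian-Mask Descent (RoGMD)

### 3.1 Description of RoGMD

A *$(\nu,b)$-code* is a set $\mathcal C\subset\mathbb R^k$ of at most $e^b$ vectors, each of norm at most $\nu$, whose convex hull contains the unit ball. Every point of the unit ball is then the mean of a random codeword, as in the quantizers of Gandikota et al. (2021).

> **Algorithm 1: RoGMD**
>
> **Input:** rounds $T$, mask size $k$, learning rate $\gamma$, tolerance $\tau\in(0,1/10]$, rule $F$, and a $(\nu,b)$-code $\mathcal C$. Set $\ell_0=\sqrt{\tau\Delta/(\gamma T)}$, $\ell_j=(1+\tau)^j\ell_0$ and $\ell_{\max}=\ell_0\sqrt k\,T/\tau$.
>
> **For** $t=1$ to $T$:
>
> 1. A fresh public mask $U^t\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1)$ entries is drawn.
> 2. Each **honest worker** sends $y_i^t=(U^t)^\top\nabla\mathcal L_i(\theta^{t-1})$.
> 3. The **server** computes $R^t=F(y_1^t,\dots,y_n^t)$. If $\|R^t\|>\ell_{\max}$, it aborts and all parties output $\theta^0$.
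> 4. The **server** takes the least $j\ge0$ with $\ell_j\ge\|R^t\|$, privately draws $v\in\mathcal C$ with mean $R^t/\ell_j$, and broadcasts $(j,v)$.
> 5. **All parties** set $\theta^t=\theta^{t-1}-\gamma\ell_jU^tv$.
>
> The server broadcasts a uniform index $\hat t\in\{0,\dots,T-1\}$, and all parties output $\hat\theta=\theta^{\hat t}$.

**RoGMD complexity.** In each round, a worker computes one gradient and sends $k$ values. The server broadcasts at most $b+\ln\big(\frac2\tau\ln\frac{kT}\tau\big)$ nats. No momentum is stored, and the model itself is never transmitted. Applying the mask takes $\mathcal O(dk)$ operations.

### 3.2 Analysis of RoGMD

**Theorem 1.** *Suppose Assumptions 1–3 hold, $F$ is $(f,\kappa)$-robust, and $\kappa B^2+2\tau<1$. Set*
$$J=\Big\lceil\log_2\frac{2T}\tau\Big\rceil,\quad p=b+7\ln\frac1\tau,\quad \bar\Lambda=\Big(\sqrt\Lambda+8(J+4)\sqrt{pL}\Big)^2,\quad \gamma=\frac1{(1+\tau)^2\nu^2\bar\Lambda}.$$
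*Then, in every dimension $d$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{e^{5\tau}}{1-\kappa B^2-2\tau}\left(\frac{2\nu^2\bar\Lambda\Delta}{kT}+\kappa G^2\right).$$
*If also $\|\nabla^2\mathcal L_{\mathcal H}\|_F^2\le L\Lambda$ almost everywhere, the same holds with $J=0$.*

*Proof sketch.* For a fixed broadcast $(j,v)$, the step is an isotropic Gaussian, so the trace bounds its expected second-order effect. A dyadic decomposition of the heat semigroup shows that the gradient moves little under such a step, even when large positive and negative eigenvalues cancel in the trace. Hence the second-order effect concentrates, and a union bound covers every broadcast that the adversary could induce. See Appendix B. ∎

**Corollary 1.** *If $\kappa B^2\le1/2$, then RoGMD with coordinate-wise random rounding satisfies*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2=\mathcal O\left(\Big(\frac\Lambda k+L\ln^2(2T)\Big)\frac\Delta T+\kappa G^2\right).$$
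*The logarithm disappears under the Frobenius condition of Theorem 1.*

Thus about $\Lambda/L$ values per round give the rate of uncompressed robust gradient descent, up to the logarithmic factor.

**Comparison with RoSDHB and Byz-DASHA-PAGE.** The Frobenius condition always holds for $\Lambda=dL$, so Corollary 1 recovers the rate of RoSDHB. When $\epsilon$ is a sufficiently large multiple of $\kappa G^2$ and $\kappa B^2$ is small, the guaranteed totals have the following orders.

| Method | Values sent per worker |
|---|---|
| RoSDHB | $dL\Delta/\epsilon$ |
| Byz-DASHA-PAGE, with zero Hessian variance | $d\,(n^{-1/2}+\sqrt\kappa)\,L\Delta/\epsilon$ |
| RoGMD, with $k\ln^2(2T)\lesssim\Lambda/L$ | $\Lambda\Delta/\epsilon$ |

The last entry is the smallest when the effective rank is below $d\,(n^{-1/2}+\sqrt\kappa)$. Global masks made of coordinates cannot achieve it (Appendix A).

## 4 The Exact Trade-off

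Define the *margin* $\mu=(1-\kappa_\star B^2)\epsilon-\kappa_\star G^2$. We assume $\mu>0$ and write $I_\star=\Lambda\Delta/\mu$.

**Theorem 2.** *Let $0<\delta\le1/20$. Suppose that $L\Delta/\epsilon\ge100/\delta^2$, $\Lambda/L\ge100/\delta^2$ and $d\ge1+2I_\star/\delta$. Every $(f,\epsilon)$-resilient protocol satisfies the following.*

*(a) Its description cost exceeds $(1-10\delta)I_\star$.*

*(b) If it is a global-mask protocol, its mask cost exceeds $2(1-10\delta)I_\star$.*

*(c) If $n-2f\ge2$ and $G^2\ge20\epsilon/(n-f)$, its traffic exceeds $(1-10\delta)\Lambda\Delta\big/\big(\mu+\frac{20\kappa_\star\epsilon}{n-f}\big)$.*

*Proof sketch.* The loss is a quadratic bowl whose bottom is flattened into a ball lying in a hidden random direction. Outside the ball, the squared slope is at least about $\mu$. Pointing at the ball takes $I_\star$ nats, or $2I_\star$ linear measurements. We then add a ripple along one known coordinate. Its slope is a sine in one execution and a cosine in another, and the Byzantine workers make the two executions indistinguishable. Since $\sin^2+\cos^2=1$, no point outside the ball is good for both. See Appendix C. ∎

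Let $N_{\rm opt}$, $I_{\rm opt}$ and $W_{\rm opt}$ be the least costs at which $(f,\epsilon)$-resilience is achievable in every dimension. Our main result is the following.

**Theorem 3.** *Fix $f/n$, $G$, $B$ and $\epsilon$ with $\mu>0$. Let $L\Delta/\epsilon\to\infty$ with $\Lambda/L\ge\ln^4(L\Delta/\epsilon)$. Then*
$$N_{\rm opt}=(2+o(1))\,I_\star,\qquad I_{\rm opt}=(1+o(1))\,I_\star .$$
*If moreover $G>0$ and $n\ge\ln^6I_\star$, then*
$$W_{\rm opt}=(1+o(1))\,I_\star .$$
*These statements hold whether the public coins are revealed round by round or are all known to the Byzantine workers in advance.*

Appendix D gives the proof. For traffic, we run RoGMD with a small sample of workers in each round. Some heterogeneity is necessary for that statement, since honest workers with identical losses need not communicate.

**Interplay between compression and robustness.** Solving $N=2I_\star$ for $\epsilon$ gives (1). When $B=0$, the errors due to compression and to Byzantine workers add. When $G=0$, there is no error floor, yet Byzantine workers multiply $N_{\rm opt}$ and $I_{\rm opt}$ by
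$$\frac1{1-\kappa_\star B^2}=\frac{n-2f}{n-(2+B^2)f}.$$
This factor diverges at the breakdown point identified by Allouah et al. (2023b). Adaptive masks and server-side momentum cannot reduce it.

**On shared seeds.** Gupta et al. (2025) suggest generating the masks from a common seed. Doing so shows all future masks to the adversary, so the current model need no longer be independent of the next mask. The last sentence of Theorem 3 shows that this does not change the optimal cost. It is enough for the server to choose each mask privately from a public list of polynomial size.

## 5 Concluding Remarks

We determined the leading-order communication cost of Byzantine-robust nonconvex learning in high dimension. It depends on the loss through the product $\Lambda\Delta$, and on the adversary through the margin $\mu$.

The lower bounds need $d$ to be large compared with $I_\star$, and the upper bounds reach the exact constant only at large effective rank. We do not determine the constants outside this regime. The aggregation rule and the code that attain the constants are not computationally efficient, although Corollary 1 works with any practical robust rule and with simple rounding. Stochastic gradients and asynchronous workers are natural next cases.

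---

# Supplementary Materials

## A About the Hessian-Trace Assumption

In multinomial logistic regression, a sample with features $x$ and predicted probabilities $\pi$ has Hessian $(\operatorname{diag}\pi-\pi\pi^\top)\otimes xx^\top$. If all features have norm at most one, Assumption 3 holds with $\Lambda=1$, for any number of features and classes. The Frobenius condition of Theorem 1 also holds, as it does whenever the nuclear norm of the Hessian is at most $\Lambda$.

Coordinate masks cannot exploit a small trace. Give every worker the loss $\frac L2(\theta_j-c)^2$, where $j\in[d]$ and $c=\pm\sqrt{2\Delta/L}$ are uniformly random. The trace is $L$. With $N\le d/2$ coordinate queries, even adaptive ones, coordinate $j$ is missed with probability at least $1/2$. In that case the output is independent of the sign of $c$, and its mean error is at least $L^2c^2=2L\Delta$. The expected error is therefore at least $L\Delta$.

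## B Proofs for RoGMD

**Notation.** Let $\mathcal L=\mathcal L_{\mathcal H}-\inf\mathcal L_{\mathcal H}\ge0$. Smoothness gives $\|\nabla\mathcal L\|^2\le2L\mathcal L$. Let $Z\sim\mathcal N(0,I_d)$, $P_sh(\theta)=\mathbb E\,h(\theta+\sqrt sZ)$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

For locally Lipschitz $h$, we use the Gaussian Poincaré inequality $\operatorname{Var}h(Z)\le\mathbb E\|\nabla h(Z)\|^2$ and its moment version (Pisier, 1986, Theorem 2.2):
$$\|h(Z)-\mathbb Eh(Z)\|_{L^p}\le2\sqrt p\,\|\nabla h(Z)\|_{L^p},\qquad p\ge2.\tag{2}$$

We first show that a Gaussian step, whose length is about $r\sqrt d$, changes the gradient by a dimension-free amount.

**Lemma B.1.** *For all $\theta$, $r>0$ and integers $J\ge0$,*
$$\|\nabla\mathcal L(\theta+rZ)-\nabla\mathcal L(\theta)\|_{L^2}\le m(r):=(J+4)\sqrt{2L\Lambda}\;r+\sqrt{2^{1-J}L\,\mathcal L(\theta)}.$$
*Under the Frobenius condition, one may take $m(r)=4\sqrt{2L\Lambda}\,r$.*

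*Proof.* Put $A=\sqrt{2L\Lambda}$ and $D_s=\mathcal L-P_s\mathcal L$. Gaussian integration by parts gives $\frac{d}{dr}\mathbb E\mathcal L(\theta+rZ)=r\,\mathbb E\operatorname{tr}\nabla^2\mathcal L(\theta+rZ)$. Hence
$$|D_s|\le\Lambda s/2\quad\text{everywhere}.\tag{3}$$
Since $D_s$ is $2L$-smooth,
$$\Lambda s\ge D_s(x+v)-D_s(x-v)\ge2\langle\nabla D_s(x),v\rangle-2L\|v\|^2 .$$
Taking $v=\nabla D_s(x)/(2L)$ yields
$$\|\nabla D_s\|\le A\sqrt s\quad\text{everywhere}.\tag{4}$$
For $h$ with Lipschitz gradient, $\partial_i\nabla P_sh(x)=s^{-1/2}\,\mathbb E[Z_i\nabla h(x+\sqrt sZ)]$. The $Z_i$ are orthonormal, so Bessel's inequality gives
$$\|\nabla^2P_sh\|_F^2\le s^{-1}P_s\|\nabla h\|^2.\tag{5}$$

Now let $s=r^2$ and $s_j=2^js$. By telescoping,
$$P_s\mathcal L=\sum_{j=0}^{J-1}P_{s_j}D_{s_j}+P_{s_J}\mathcal L .$$
By (4) and (5), each of the first $J$ terms has a Hessian of Frobenius norm at most $A$. For the last term, (5) and (3) give
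$$\mathbb E\|\nabla^2P_{s_J}\mathcal L(\theta+rZ)\|_F^2\le\frac{2L}{s_J}P_{s_J+s}\mathcal L(\theta)\le\frac{2L\mathcal L(\theta)}{s_J}+A^2 .$$
Applying the Poincaré inequality to each coordinate, we obtain
$$\|\nabla P_s\mathcal L(\theta+rZ)-\nabla P_{2s}\mathcal L(\theta)\|_{L^2}\le(J+1)Ar+\sqrt{2^{1-J}L\mathcal L(\theta)} .$$
By (4), removing $P_s$ and $P_{2s}$ on the left costs at most $(1+\sqrt2)Ar$. This proves the first claim.

Under the Frobenius condition, the Poincaré inequality directly gives $\|\nabla\mathcal L(\theta+rZ)-\nabla P_s\mathcal L(\theta)\|_{L^2}\le r\sqrt{L\Lambda}$, and (4) finishes the proof. ∎

Fix $\theta$, and let $J,p,\bar\Lambda,\gamma$ be as in Theorem 1. Define
$$\phi(z)=\mathcal L(\theta+z)-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),z\rangle,\qquad \xi(r)=2e\sqrt p\,r\,m(r)+4epLr^2 .$$

**Lemma B.2.** *For $r>0$ and $0\le r'\le r$,*
$$\mathbb E\Big(\phi(r'Z)-\tfrac\Lambda2r^2-\xi(r)\Big)_+^2\le e^{-p}\xi(r)^2,\qquad \tfrac\Lambda2r^2+\xi(r)\le\tfrac{\bar\Lambda}2r^2+2^{-J}\mathcal L(\theta).$$

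*Proof.* By (3), $\mathbb E\phi(r'Z)\le\Lambda r^2/2$. The gradient of $z\mapsto\phi(r'z)$ has norm $r'\|\nabla\mathcal L(\theta+r'z)-\nabla\mathcal L(\theta)\|$. This norm is $Lr^2$-Lipschitz in $z$, and its Gaussian mean is at most $r\,m(r)$ by Lemma B.1. Applying (2) twice, $Y=\phi(r'Z)-\mathbb E\phi(r'Z)$ satisfies
$$\|Y\|_{L^p}\le2\sqrt p\,\big(r\,m(r)+2\sqrt p\,Lr^2\big)=\xi(r)/e .$$
Therefore $\mathbb E(Y-\xi(r))_+^2\le\xi(r)^{2-p}\,\mathbb E|Y|^p\le e^{-p}\xi(r)^2$.

For the second claim, use $2e\sqrt p\,r\sqrt{2^{1-J}L\mathcal L(\theta)}\le2e^2pLr^2+2^{-J}\mathcal L(\theta)$. The resulting coefficient of $r^2/2$ is
$$\Lambda+4\sqrt2e(J+4)\sqrt{pL\Lambda}+(8e+4e^2)pL\le\bar\Lambda .\qquad∎$$

We now analyze one round with the abort test removed. The union bound over broadcasts is the description-length argument of adaptive data analysis (Dwork et al., 2015).

Call $S$ a *quadratic bound* if it is a nonnegative constant plus a finite sum of squares of linear forms in the mask $U$. By Minkowski's inequality,
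$$\|S\|_{L^3}\le15^{1/3}\,\mathbb ES\le\tfrac52\,\mathbb ES.\tag{6}$$

**Lemma B.3.** *Condition on everything that precedes the draw of $U$. Let $\theta$ be the current model and $g=\nabla\mathcal L(\theta)$. Suppose that $\|R-U^\top g\|^2\le S$ for a quadratic bound $S$ with $\mathbb ES=k\Gamma$. The aggregate $R$ may otherwise depend arbitrarily on $U$. Then the next model satisfies*
$$\mathbb E\mathcal L(\theta^+)\le\Big(1+\frac\tau T\Big)\mathcal L(\theta)-\frac{\gamma k}2\Big((1-\tau)\|g\|^2-(1+\tau)\Gamma\Big)+\frac{\tau\Delta}T .$$

*Proof.* Let $\bar y=U^\top g$ and $r_j=\gamma\nu\ell_j$. Define
$$X_j=\max_{v\in\mathcal C}\Big(\phi(-\gamma\ell_jUv)-\tfrac\Lambda2r_j^2-\xi(r_j)\Big)_+ .$$
For fixed $v$, the vector $-\gamma\ell_jUv$ has the law of $r'Z$ with $r'\le r_j$. So Lemma B.2 gives $\mathbb EX_j^2\le e^{b-p}\xi(r_j)^2=\tau^7\xi(r_j)^2$.

Let $\hat\jmath$ be the level chosen by the server. Then $\ell_{\hat\jmath}^2\le(1+\tau)^2(\|R\|^2+\ell_0^2)$, and the choice of $\gamma$ gives
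$$\bar\Lambda r_{\hat\jmath}^2\le\gamma(\|R\|^2+\ell_0^2).\tag{7}$$
Given $U$ and $R$, the vector $\ell_{\hat\jmath}v$ has mean $R$. By Lemma B.2 and (7),
$$\mathbb E\mathcal L(\theta^+)\le(1+2^{-J})\mathcal L(\theta)+\gamma\,\mathbb E\Big[\tfrac12\|R\|^2-\langle\bar y,R\rangle\Big]+\tfrac\gamma2\ell_0^2+\mathbb EX_{\hat\jmath}.\tag{8}$$
The bracket equals $\frac12(\|R-\bar y\|^2-\|\bar y\|^2)$. Its expectation is at most $\frac k2(\Gamma-\|g\|^2)$.

It remains to bound $\mathbb EX_{\hat\jmath}$. Define $\rho>0$ by
$$\bar\Lambda\rho^2=\gamma\big(5k(\|g\|^2+\Gamma)+\ell_0^2\big).$$
Since $\|R\|^2\le2\|\bar y\|^2+2S$, (6) and (7) give $\mathbb Er_{\hat\jmath}^6\le\rho^6$. Thus $\mathbb P(\hat\jmath=j)\le\min\{1,(\rho/r_j)^6\}$.

The function $\xi(r)$ is a nonnegative combination of $r$ and $r^2$, so $\xi(r_j)\le\xi(\rho)\max\{r_j/\rho,(r_j/\rho)^2\}$. By Cauchy–Schwarz,
$$\mathbb EX_{\hat\jmath}\le\sum_{j\ge0}\sqrt{\mathbb EX_j^2\;\mathbb P(\hat\jmath=j)}\le\tau^{7/2}\xi(\rho)\sum_{j\ge0}\min\Big\{\frac{r_j}\rho,\frac\rho{r_j}\Big\}\le\tau^{7/2}\,\frac{2(1+\tau)}\tau\,\xi(\rho)\le\frac\tau5\,\xi(\rho).$$
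The second claim of Lemma B.2 now gives
$$\mathbb EX_{\hat\jmath}\le\frac{\gamma k\tau}2(\|g\|^2+\Gamma)+\frac\gamma2\ell_0^2+2^{-J}\mathcal L(\theta).$$
Substitute this into (8), and use $2^{1-J}\le\tau/T$ and $\gamma\ell_0^2=\tau\Delta/T$. ∎

Under the Frobenius condition, the same two proofs apply with $J=0$ and with every term $2^{-J}\mathcal L(\theta)$ deleted.

**Proof of Theorem 1.** First consider the run without the abort test, and let $g_t=\nabla\mathcal L(\theta^t)$. The honest messages have mean $\bar y=U^\top g_t$. By Definition 2.2, Lemma B.3 applies with $S=\frac\kappa{|\mathcal H|}\sum_{i\in\mathcal H}\|y_i-\bar y\|^2$. Assumption 2 gives
$$\mathbb E[\Gamma\mid\theta^t]\le\kappa\big(G^2+B^2\|g_t\|^2\big).\tag{9}$$
With $c=1-\kappa B^2-2\tau$, we obtain
$$\mathbb E\mathcal L(\theta^{t+1})\le\Big(1+\frac\tau T\Big)\mathbb E\mathcal L(\theta^t)-\frac{\gamma kc}2\,\mathbb E\|g_t\|^2+\frac{\gamma k}2(1+\tau)\kappa G^2+\frac{\tau\Delta}T .$$
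Multiply by $(1+\tau/T)^{-t-1}\in[e^{-\tau},1]$ and sum over $t<T$. Since $\mathcal L\ge0$ and $\mathcal L(\theta^0)\le\Delta$,
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{e^\tau(1+\tau)}c\Big(\frac{2\Delta}{\gamma kT}+\kappa G^2\Big)\le\bar\epsilon:=\frac{e^{4\tau}}c\Big(\frac{2\nu^2\bar\Lambda\Delta}{kT}+\kappa G^2\Big).\tag{10}$$

We now restore the abort test. By (9), (10) and $\kappa G^2\le\bar\epsilon$, we have $\sum_t\mathbb E\|R^t\|^2\le6kT\bar\epsilon$. Also $\ell_{\max}^2=\Delta kT/(\gamma\tau)\ge12L\Delta kT/\tau$. By Markov's inequality, an abort has probability at most $\tau\bar\epsilon/(2L\Delta)$. Its error is $\|g_0\|^2\le2L\Delta$. The total error is therefore at most $(1+\tau)\bar\epsilon\le e^\tau\bar\epsilon$. ∎

The aggregation step entered this proof only through a quadratic bound satisfying (9). Appendix D uses this observation.

**Proof of Corollary 1.** Let $\mathcal C$ consist of the points of $k^{-1/2}\mathbb Z^k$ of norm at most $2$. Unbiased rounding of each coordinate maps the unit ball into $\mathcal C$. The lattice cubes centered at these points lie in the ball of radius $5/2$, so comparing volumes gives $|\mathcal C|\le(\frac52\sqrt{2\pi e})^k\le11^k$. Apply Theorem 1 with $\nu=2$, $b=k\ln11$ and $\tau=1/10$. Then $\bar\Lambda=\mathcal O(\Lambda+(J+4)^2kL)$. ∎

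## C Proof of the Lower Bound

We prove Theorem 2. The use of two indistinguishable executions follows Karimireddy et al. (2022) and Allouah et al. (2023b). Since $\mu\le\epsilon$, the hypotheses imply
$$I_\star\ge\Lambda\Delta/\epsilon\ge10^4/\delta^4 .\tag{11}$$

**Parameters.** Write $\theta=(x,z)\in\mathbb R^D\times\mathbb R$, where $D=d-1$. Let $\beta=\kappa_\star B^2<1$, and set
$$\lambda=\frac{(1-\delta)\Lambda}D,\quad h=(1-\delta)\Delta,\quad w=\frac{\delta\Delta}4,\quad s^2=\frac\mu{1-5\delta},$$
$$\sigma^2=s^2+2\lambda h,\qquad \eta^2=\frac{\big(\kappa_\star G^2+(\beta-4\delta)s^2\big)_+}{1-\beta}.$$
Then
$$\frac{(1-4\delta)s^2+\kappa_\star G^2}{1-\beta}\le s^2+\eta^2\le\frac{s^2+\kappa_\star G^2}{1-\beta}.$$
Together with $D\ge2I_\star/\delta$, this gives
$$\epsilon+\delta\mu\le s^2+\eta^2\le2\epsilon,\qquad 2\lambda w\le2\lambda h\le\delta s^2 .\tag{12}$$

**The losses.** For a unit vector $a\in\mathbb R^D$, let
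$$q(x)=h-\sigma\langle a,x\rangle+\tfrac\lambda2\|x\|^2,\qquad\text{so that}\qquad\|\nabla q\|^2=s^2+2\lambda q.\tag{13}$$
Let $\chi$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,-w]$ and to $1$ on $[0,\infty)$, with $|\chi'|\le2/w$ and $|\chi''|\le6/w^2$. A rescaling of $10t^3-15t^4+6t^5$ will do. Let $\psi(t)=\int_{-\infty}^t\chi(t'+w)\,dt'$, so that $\psi'=1$ on $[-w,\infty)$.

With $\omega=L/(3\eta)$, define the ripples
$$u_\pm(z)=\frac\eta\omega(\sin\omega z\mp\cos\omega z),\qquad u_0(z)=(1-\beta)\frac\eta\omega\sin\omega z .$$
If $\eta=0$, which includes the case $f=0$, all three are set to zero. For $\circ\in\{0,+,-\}$, let
$$\Phi_\circ(x,z)=\psi(q(x))+\chi(q(x))\,u_\circ(z).$$

Give the loss $\Phi_0$ to $n-2f$ workers. Split the others into groups $+$ and $-$ of size $f$, with losses $\Phi_0+\frac{n-f}f(\Phi_\pm-\Phi_0)$. In execution $\pm$, the Byzantine workers are those of group $\mp$, and they follow the protocol with their assigned loss. The output then has the same law in both executions, and $\mathcal L_{\mathcal H}=\Phi_\pm$ in execution $\pm$.

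**Lemma C.1.** *Both executions satisfy Assumptions 1–3.*

*Proof.* By (12), each of $|u_\pm|$, $|u_0|$ and $|u_\pm-u_0|$ is at most $\sqrt2\eta/\omega\le9\epsilon/L\le\delta w/2$. Their products with $\chi'$ are therefore at most $\delta$.

*Gap.* We have $\psi\ge0$ and $\psi(h)\le h+2w$. So $\Phi_\pm(0)-\inf\Phi_\pm\le h+2w+\delta w\le\Delta$.

*Hessian.* Let $e_z$ be the last basis vector and $\Pi_x$ the projection on the $x$-coordinates. Then $\nabla^2\Phi_\pm=(\psi'+\chi'u_\pm)\lambda\Pi_x+H$, where
$$H=(\psi''+\chi''u_\pm)\nabla q\nabla q^\top+\chi'u_\pm'(\nabla q\,e_z^\top+e_z\nabla q^\top)+\chi u_\pm''e_ze_z^\top .$$
The functions $\psi'',\chi',\chi''$ vanish for $q\ge0$, and $\|\nabla q\|\le s$ for $q\le0$. Hence
$$\|H\|_{\rm op}\le\frac{(2+3\delta)s^2+2\sqrt2\,\eta s}w+\frac{\sqrt2L}3\le\frac{32\epsilon}{\delta\Delta}+\frac{\sqrt2L}3\le\frac L2 .$$
Also $(1+\delta)\lambda\le\Lambda/D\le\delta\mu/(2\Delta)\le L/2$, so $\Phi_\pm$ is $L$-smooth. The matrix $H$ has rank at most two. The nuclear norm of the Hessian, and hence its absolute trace, is therefore at most $(1-\delta^2)\Lambda+L\le\Lambda$.

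*Dissimilarity.* If $\eta=0$, all losses coincide. Otherwise, the left side of Assumption 2 equals $\|\nabla(\Phi_\pm-\Phi_0)\|^2/\kappa_\star$, so we must show that
$$\|\nabla(\Phi_\pm-\Phi_0)\|^2-\beta\|\nabla\Phi_\pm\|^2\le\kappa_\star G^2.\tag{14}$$
This is immediate where $q\le-w$. Where $q\ge-w$, the $z$-coordinate contributes
$$\chi^2\eta^2\big[(\beta\cos\omega z\pm\sin\omega z)^2-\beta(\cos\omega z\pm\sin\omega z)^2\big]=\chi^2\eta^2\big[\beta^2\cos^2\omega z+\sin^2\omega z-\beta\big]\le(1-\beta)\eta^2 .$$
By (12) and (13), the $x$-coordinates contribute at most $\delta^2s^2-\beta(1-\delta)^3s^2\le(4\delta-\beta)s^2$. The two bounds sum to $\kappa_\star G^2$, which proves (14). ∎

Now draw $a$ uniformly from the unit sphere, and write the output as $\hat\theta=(\hat x,\hat z)$.

**Lemma C.2.** *If $\mathbb P(q(\hat x)\le0)\le1/I_\star$, the protocol is not $(f,\epsilon)$-resilient.*

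*Proof.* Wherever $q>0$,
$$\tfrac12\big(\|\nabla\Phi_+\|^2+\|\nabla\Phi_-\|^2\big)=\|\nabla q\|^2+\eta^2\ge\epsilon+\delta\mu .$$
The error, averaged over $a$ and the two executions, is at least $(\epsilon+\delta\mu)(1-1/I_\star)$. This exceeds $\epsilon$, because $(\epsilon+\delta\mu)/I_\star\le2\epsilon\mu/(\Lambda\Delta)<\delta\mu$ by (11). ∎

If $q(x)\le0$, then $x\neq0$ and $\sigma\langle a,x\rangle\ge h+\frac\lambda2\|x\|^2\ge\sqrt{2\lambda h}\,\|x\|$. Thus
$$q(x)\le0\ \Longrightarrow\ \Big\langle a,\frac x{\|x\|}\Big\rangle\ge c:=\frac{\sqrt{2\lambda h}}\sigma,\qquad Dc^2\ge\frac{2(1-\delta)^2\Lambda\Delta}{(1+\delta)s^2}\ge2(1-8\delta)I_\star.\tag{15}$$

**Proof of Theorem 2(a).** Suppose $I\le(1-10\delta)I_\star$, and condition on the public coins. The output lies in a set of at most $e^I$ points that does not depend on $a$. For a fixed unit vector $v$, $\mathbb P(\langle a,v\rangle\ge c)\le e^{-Dc^2/2}$ (Ball, 1997, Lemma 2.2). By (15) and (11),
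$$\mathbb P(q(\hat x)\le0)\le e^{-2\delta I_\star}\le1/I_\star .$$
Lemma C.2 applies. ∎

**Proof of Theorem 2(b).** Suppose $N\le2(1-10\delta)I_\star$. Let $K=\lfloor2(1-9\delta)I_\star\rfloor$. Then $N+1\le K$, $I_\star\le K<D$, and $c^2\ge(1+\delta)K/D$.

Fix all coins. Consider an auxiliary run in which $\psi(q)$ is replaced by $q$ and $\chi$ by $1$. Every local gradient then has $x$-part $\lambda x-\sigma a$, and a $z$-part independent of $a$. So all answers to query $j$ are determined by the query and by $\langle a,v_j'\rangle$, where $v_j'$ is the $x$-part of $v_j$.

Let $x_1,\dots,x_N$ be the $x$-parts of the query points in this run, and $x_{N+1}$ that of its output. If $q(x_j)>0$ for all $j$, the true run coincides with the auxiliary run.

Fix $j\le N+1$. Apply Gram–Schmidt to $v_1',\dots,v_{j-1}',x_j$, and extend the result to orthonormal vectors $e_1,\dots,e_K$. Each $e_i$ is a function of $\langle a,e_1\rangle,\dots,\langle a,e_{i-1}\rangle$. Given these values, the remaining component of $a$ is uniform on a sphere in the orthogonal complement. By induction, $(\langle a,e_i\rangle)_{i\le K}$ has the law of the first $K$ coordinates of $a$.

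By (15), $q(x_j)\le0$ forces $\sum_{i\le K}\langle a,e_i\rangle^2\ge(1+\delta)K/D$. This event has probability at most $\exp\big(\frac K2(\ln(1+\delta)-\delta)\big)\le e^{-K\delta^2/6}$ (Dasgupta and Gupta, 2003, Lemma 2.2). A union bound over $j$ and (11) give
$$\mathbb P(q(\hat x)\le0)\le2I_\star e^{-\delta^2I_\star/6}\le2I_\star e^{-16\sqrt{I_\star}}\le1/I_\star .$$
Lemma C.2 applies. ∎

**Proof of Theorem 2(c).** Carry out the construction with $G^2-20\epsilon/(n-f)$ in place of $G^2$. This increases $\mu$ by $20\kappa_\star\epsilon/(n-f)$ and preserves the hypotheses.

Let $Q=\frac\lambda2\|x\|^2-\Phi_0$. Its $x$-gradient is $\sigma a+(1-\psi'-\chi'u_0)\nabla q$. The coefficient of $\nabla q$ vanishes for $q\ge0$ and is at most $1$ in absolute value elsewhere. Hence $\|\nabla Q\|^2\le(\sigma+s)^2+\eta^2\le10\epsilon$.

Replace the losses of two workers holding $\Phi_0$ by $\Phi_0+Q$ and $\Phi_0-Q$. The honest average is unchanged. The dissimilarity grows by $2\|\nabla Q\|^2/(n-f)\le20\epsilon/(n-f)$, so Assumption 2 holds with the original $G$.

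The first of these two workers is honest in both executions, and its loss $\frac\lambda2\|x\|^2$ does not depend on $a$. Given all coins, its output takes at most $e^W$ values that do not depend on $a$. The proof of (a) now applies. ∎

## D Proof of the Exact Trade-off

We need an optimal aggregation rule and an optimal code.

**Lemma D.1.** *There is a rule that satisfies Definition 2.2 with $\kappa=\kappa_\star$, for all sets $S$ of size at least $n-f$.*

*Proof.* Both sides of the inequality are sums over coordinates, so it suffices to treat scalars. To each such $S$, with mean $\bar y_S$ and variance $V_S$, associate the interval $\bar y_S\pm\sqrt{\kappa_\star V_S}$. For another such set $S'$, Cauchy–Schwarz applied to $y$ and the indicator of $S\cap S'$, both centered on $S$, gives
$$(\bar y_{S\cap S'}-\bar y_S)^2\le\frac{|S\setminus S'|}{|S\cap S'|}V_S\le\kappa_\star V_S .$$
So any two of the intervals intersect. The largest left endpoint belongs to all of them, and the rule returns it. ∎

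**Lemma D.2.** *As $\vartheta\to\infty$, there are $(\nu,b)$-codes in dimension $k=\lceil\vartheta^3\rceil$ with $b=(1+o(1))\vartheta^2/2$ and $2\nu^2/k=(1+o(1))/b$.*

*Proof.* Let $\pi$ be the standard Gaussian law on $\mathbb R^k$, conditioned on the ball of radius $\sqrt k+2\vartheta$. The discarded mass is at most $e^{-2\vartheta^2}$. So every half-space $\{y:\langle y,v\rangle\ge\vartheta\}$ with $\|v\|=1$ has $\pi$-measure at least $\alpha=e^{-(1+o(1))\vartheta^2/2}$.

By the $\varepsilon$-net theorem (Blumer et al., 1989), some $\mathcal O(\frac k\alpha\ln\frac k\alpha)$ points in the support of $\pi$ meet every half-space of measure at least $\alpha$. Divide these points by $\vartheta$. Their support function is at least $1$ in every unit direction, so their convex hull contains the unit ball. Their norms are at most $\nu=(\sqrt k+2\vartheta)/\vartheta=(1+o(1))\sqrt k/\vartheta$. ∎

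**Proof of Theorem 3.** The lower bounds follow from Theorem 2 by letting $\delta\to0$. Its Byzantine workers make no use of future coins, so these bounds hold under either convention.

For the upper bounds, fix a small $\tau$, which tends to $0$ at the end. The hypotheses give $\ln I_\star=\mathcal O((\Lambda/L)^{1/4})$. Hence $\bar\Lambda=(1+o(1))\Lambda$ whenever $T=\mathcal O(I_\star)$ and $b=\mathcal O(\ln^{3/2}I_\star)$. With the rule of Lemma D.1, Theorem 1 then gives error at most $\epsilon-\tau$ for a suitable
$$T=(1+\mathcal O(\tau)+o(1))\,\frac{2\nu^2}k\,I_\star.\tag{16}$$

*Step 1: mask cost.* Take $k=1$ and $\mathcal C=\{-1,1\}$, so that $\nu=1$. Then (16) is the required bound on $N=T$. The server may draw these masks privately, since queries are not charged.

*Step 2: description cost.* Take the code of Lemma D.2 with $\vartheta^2=\ln^{3/2}I_\star$. Then $b=\Theta(\ln^{3/2}I_\star)$ and $k=\mathcal O(\ln^{9/4}I_\star)$. The broadcast determines the output from the masks. By (16), its length is
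$$T\big(b+\mathcal O(\ln\ln I_\star)\big)+\ln T=(1+\mathcal O(\tau)+o(1))\,I_\star .$$

For later use, let $\Xi$ be the largest value of $\|\nabla\mathcal L(\hat\theta)\|^2$ over all $e^{\mathcal O(I_\star)}$ possible broadcasts. It is a function of the masks alone. For a fixed broadcast, $\hat\theta$ has the law of $rZ$ with $r^2\le kT^2\Delta/(\tau\bar\Lambda)$. The norm of the gradient there is $Lr$-Lipschitz in $Z$, and its second moment is at most $2L\Delta+L\Lambda r^2$ by (3). A maximum of at most $e^{p'}$ variables has $L^{p'}$ norm at most $e$ times the largest of their norms. So (2) gives
$$\|\Xi\|_{L^{p'}}\le I_\star^{\mathcal O(1)}\qquad\text{for }2\le p'=\mathcal O(I_\star).\tag{17}$$

*Step 3: traffic.* We add client subsampling, in the spirit of Allouah et al. (2024), to the protocol of Step 2. In each round, the server draws $m=\lceil\ln^2I_\star\rceil$ workers independently and uniformly. It tells every worker, with one bit, whether it was drawn. Only those drawn reply. They clip each value to $[-e^m,e^m]$ and round it to a multiple of $1/I_\star$, so a reply costs $\mathcal O(km)$ nats.

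The server applies Lemma D.1 to the $m$ replies, counted with multiplicity, with $\hat f=\lfloor(f/n+\tau)m\rfloor$. The coefficient is $\hat\kappa=\hat f/(m-2\hat f)\le\kappa_\star+\mathcal O(\tau)$.

Call a round *bad* if more than $\hat f$ draws are Byzantine or if an honest value is clipped. Consider first an ideal run in which $R=\bar y:=U^\top g$ in bad rounds. Let $A$ be the multiset of honest draws. In every round of this run,
$$\|R-\bar y\|\le\Big(\frac{\hat\kappa}{m-\hat f}\sum_{i\in A}\|y_i-\bar y\|^2\Big)^{1/2}+\frac1{m-\hat f}\Big\|\sum_{i\in A}(y_i-\bar y)\Big\|+\frac{(1+\sqrt{\hat\kappa})\sqrt k}{I_\star}.$$
Square this using $(x_1+x_2+x_3)^2\le(1+\tau)x_1^2+2(1+1/\tau)(x_2^2+x_3^2)$. Given the draws, the result is a quadratic bound.

Let $V$ be the left side of Assumption 2. Over the draws and the mask, both $\sum_{i\in A}\|y_i-\bar y\|^2$ and $\|\sum_{i\in A}(y_i-\bar y)\|^2$ have mean $m(1-f/n)kV$. For the second, this holds because the draws contribute independent centered terms given the mask. Hence
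$$\mathbb E[\Gamma\mid\theta]\le(\kappa_\star+\mathcal O(\tau)+o(1))V+o(1).$$
Since $G>0$, (9) holds with $\kappa=\kappa_\star+\mathcal O(\tau)+o(1)$. The ideal run therefore has error at most $\epsilon-\tau$ for a suitable $T$ of the form (16).

The real and ideal runs agree until the first bad round. Hoeffding's inequality bounds the chance of too many Byzantine draws. Markov's inequality, with Assumption 2 and (10), bounds the chance of clipping. A bad round thus occurs with probability at most
$$Te^{-2\tau^2m}+\mathcal O(Tmk)\,e^{-2m},$$
which is smaller than every inverse power of $I_\star$. By (17) and Cauchy–Schwarz, bad rounds add $o(1)$ to the error.

Finally, let the server abort if some worker is drawn $K=\lceil I_\star/\ln^5I_\star\rceil$ times. We have $Tm/K=\mathcal O(\ln^{11/2}I_\star)=o(n)$. So this event has probability at most
$$n\Big(\frac{eTm}{nK}\Big)^K\le\frac{eTm}K\,2^{1-K},$$
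whatever the masks and the adversary. An abort has error at most $2L\Delta=\mathcal O(I_\star)$, so this adds $o(1)$ to the error.

Each honest worker now sends $\mathcal O(Kkm)=o(I_\star)$ nats. It receives the broadcast of Step 2 and $T=o(I_\star)$ further bits. This proves the bound on $W_{\rm opt}$ when the masks are fresh.

*Step 4: coins known in advance.* We adapt the sampling argument of Ahlswede (1978) and Newman (1991). It applies to the protocol of Step 2, and to that of Step 3 before the limit $K$ is added. That limit can then be added as above.

For every possible broadcast history $\mathsf h$, the public coins list $M=\lceil I_\star^C\rceil$ independent Gaussian masks, where $C$ is a large constant. In each round, the server privately picks one mask uniformly from the current list and broadcasts its index, which becomes part of the history. This costs $\ln M=o(b)$ nats per round. The number of histories is at most $e^{p'}$ with $p'=\mathcal O(I_\star)$, and the implied constant does not depend on $C$.

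Let $\Psi_{\mathsf h}(U)$ be the supremum of the expected final error that the adversary can obtain after history $\mathsf h$, if the next mask is $U$ and all later masks are fresh. It depends only on $U$ and on the masks selected along $\mathsf h$. It is at most the conditional expectation of $\Xi$ given these masks, so (17) bounds its $L^{p'}$ norm.

Let $E_{\mathsf h}$ be the average of $\Psi_{\mathsf h}$ over the list of $\mathsf h$, minus its mean over a fresh $U$. This list is independent of the masks selected along $\mathsf h$. The Marcinkiewicz–Zygmund inequality gives $\|E_{\mathsf h}\|_{L^{p'}}=\mathcal O(\sqrt{p'/M})\,\|\Xi\|_{L^{p'}}$. Therefore
$$\mathbb E\max_{\mathsf h}|E_{\mathsf h}|\le I_\star^{\mathcal O(1)}/\sqrt M .$$

Replace fresh masks by listed masks one round at a time, starting with the first round. For fixed lists, each replacement increases the adversary's optimal expected error by at most $\max_{\mathsf h}|E_{\mathsf h}|$. For $C$ large enough, the $T$ replacements add $o(1)$ in expectation.

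All these protocols therefore have error at most $\epsilon-\tau+o(1)\le\epsilon$. Letting $\tau\to0$ completes the proof. ∎
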